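# A Short Proof of the Excess Risk Bound for Multi-Output Regression under Combinatorial Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Under combinatorial distribution shift (CDS), a regression model is tested on feature combinations that never occur in training. Wang et al. (NeurIPS 2024) showed that Double-Stage Empirical Risk Minimization (ERM-DS) still learns a multi-output function whose frequency components have polynomially decaying spectra. Their proof imports the factor recovery theory of Simchowitz, Gupta and Zhang. We give a short, self-contained proof for the same algorithm that does not recover the factors at all. An exact identity expresses the error on the unseen block through the errors on the three observed blocks. A padding construction identifies the regularized dimension reduction step with an exact truncated singular value decomposition. The argument also lowers the sample size for covariance estimation from order $n_1^9$ to order $n_1^2$, where $n_1$ is the first-stage sample size.

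## 1 Introduction

A multi-output regression model predicts a vector $\mathbf z\in\mathbb R^K$ from a pair of features $(x,y)$. Each feature may be well represented in the training data while a whole block of their combinations is absent. Wang et al. [1] study this problem through a functional tensor singular value decomposition (Ft-SVD). Their main theorem (Theorem 5, stated in detail as Theorem 6) bounds the test risk of ERM-DS.

Their proof applies the single-output theory of Simchowitz, Gupta and Zhang [2] at each frequency, in particular Theorem 8 and Propositions F.1 and F.2 of [2]. That theory aligns the learned embeddings with the true ones and shows that they are close. It requires a partition of the spectrum, a peeling argument for truncated SVDs, a limit from matrices to general distributions, and an analysis of the balancing operator. Since the theorem concerns only predictions, we ask: *can the unseen block be controlled without recovering the embeddings?*

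**Our contributions.** We prove the theorem from three short deterministic lemmas and standard concentration. No result of [1] or [2] is used.

- An exact error identity (Lemma 1) replaces both the error decomposition and factor recovery. It needs no spectral gap and loses no factor of the rank.
- A comparison in two eigenbases (Lemma 2) replaces the peeling argument.
- Adding $p$ coordinates to each function space (Lemma 3) absorbs the ridge term and the covariance estimation error. The balancing matrix therefore never has to be perturbed.

**Brief related work.** The single-output algorithm, its rank selection rule, and the use of distillation to obtain a well-conditioned predictor are due to [2]. The multi-output formulation is due to [1].

Completing a block by the formula $H_{22}=H_{21}H_{11}^{\dagger}H_{12}$ is classical in structured matrix completion and CUR approximation [3, 4]. The closest precursor of Lemma 1 is Lemma B.2 of Netanyahu et al. [5], which follows Shah et al. [6]. It perturbs the pseudoinverse and assumes an exactly low-rank ground truth. A recent application [7] also assumes low rank. We invert only the learned block and treat the ground truth by Douglas's factorization argument [8], which allows infinite rank.

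Lemma 2 is a variant of [2, Theorem 1]. We prove it by the classical argument that Lipschitz functions of self-adjoint operators are Lipschitz in Hilbert–Schmidt norm [9]. See [10] for the corresponding statement about singular values.

**Notations.** For an operator $S$, we write $S^\top$ for its adjoint, $S^\dagger$ for its pseudoinverse, $\sigma_j(S)$ for its singular values, $[S]_k$ for its $k$-term truncated SVD, and $\|S\|_{\rm F}$ for its Hilbert–Schmidt norm. We use the spectral theorem for compact operators and Weyl's inequality $|\sigma_j(S)-\sigma_j(T)|\le\|S-T\|_{\rm op}$.

The symbol $\lesssim_\star$ hides a fixed polynomial in the constants $\kappa_{\rm trn},\kappa_{\rm tst},\kappa_{\rm cov},\kappa_{\rm apx}\ge1$ of Section 3.1. Hilbert spaces are real and separable, maps are measurable, and empirical minimizers are assumed to exist.

## 2 Frequency Components and Their Singular Value Decompositions

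### 2.1 From Multiple Outputs to Frequency Components

Fix an orthogonal matrix $\mathbf M\in\mathbb R^{K\times K}$. The t-product of [1] is the frequency-wise product after multiplication by $\mathbf M$. A t-bilinear function is thus a map $\underline h:\mathcal X\times\mathcal Y\to\mathbb R^K$ whose frequency components have the form
$$h_i(x,y):=(\mathbf M\underline h(x,y))_i=\langle f_i(x),g_i(y)\rangle ,$$
where $f_i,g_i$ take values in a Hilbert space. Let $\underline h^\star$ be the ground truth. By orthogonality, the excess risk under a distribution $\mathcal D$ is
$$\mathcal R(\underline h;\mathcal D):=\mathbb E_{\mathcal D}\|\underline h-\underline h^\star\|^2=\sum_{i=1}^K\mathbb E_{\mathcal D}(h_i-h_i^\star)^2. \tag{1}$$

### 2.2 Balanced Factorizations

The Ft-SVD consists of the Schmidt expansions of the $K$ kernels $h_i$, transformed back by $\mathbf M^{-1}$. We need only one explicit case.

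Suppose that $F^\top F=G^\top G=\Sigma$ is compact, with positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $w_j$. Then $u_j=Fw_j/\sqrt{\lambda_j}$ and $v_j=Gw_j/\sqrt{\lambda_j}$ are orthonormal systems, and $FG^\top=\sum_j\lambda_ju_jv_j^\top$. If $P_k$ projects onto the top $k$ eigenvectors of $\Sigma$, it follows that
$$\sigma_j(FG^\top)=\lambda_j,\qquad [FG^\top]_k=FP_kG^\top. \tag{2}$$

## 3 Multi-Output Regression under CDS

### 3.1 Assumptions

The following are Assumptions 1–5 and 9 of [1], written at each frequency $i\in[K]$. In particular, (A3) is Assumption 3 applied to a vector supported at one frequency. The constant $B$ is only an upper bound, and we take $B\ge1$. The label bound $\|\mathbf z\|\le B$ of [1] then implies the one in (A1).

**(A1) Representation.** We have $\mathbb E_{\mathcal D_{\rm train}}[(\mathbf M\mathbf z)_i\mid x,y]=h_i^\star(x,y)=\langle f_i^\star(x),g_i^\star(y)\rangle$. Moreover $\|f_i^\star\|,\|g_i^\star\|\le B$, and $|(\mathbf M\mathbf z)_i|\le B^2$ almost surely.

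**(A2) Coverage.** There are product distributions $\mathcal D_{a\otimes b}=\mathcal D_{\mathcal X,a}\otimes\mathcal D_{\mathcal Y,b}$, for $a,b\in\{1,2\}$, such that, as measures on $\mathcal X\times\mathcal Y$,
$$\mathcal D_{a\otimes b}\le\kappa_{\rm trn}\mathcal D_{\rm train}\ \text{ for }(a,b)\ne(2,2),\qquad \mathcal D_{\rm test}\le\kappa_{\rm tst}\sum_{a,b}\mathcal D_{a\otimes b}.$$

**(A3) Covariate shift.** For all $v$, we have $\mathbb E_{\mathcal D_{\mathcal X,2}}\langle f_i^\star,v\rangle^2\le\kappa_{\rm cov}\mathbb E_{\mathcal D_{\mathcal X,1}}\langle f_i^\star,v\rangle^2$. The same holds for $g_i^\star$ on $\mathcal Y$.

**(A4) Balance and decay.** We have $\mathbb E_{\mathcal D_{\mathcal X,1}}f_i^\star f_i^{\star\top}=\mathbb E_{\mathcal D_{\mathcal Y,1}}g_i^\star g_i^{\star\top}=:\Sigma_i^\star$. Its eigenvalues satisfy $\lambda_{i,1}>0$ and $\lambda_{i,j}\le Cj^{-1-\gamma_i}$, with $\gamma_i>0$.

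**(A5) Approximation.** Let $h^\star_{i,k}=\langle P_{i,k}f_i^\star,P_{i,k}g_i^\star\rangle$, where $P_{i,k}$ projects onto the top $k$ eigenvectors of $\Sigma_i^\star$. For all $k$,
$$\mathbb E_{\mathcal D_{\rm train}}(h^\star_{i,k}-h_i^\star)^2\le\kappa_{\rm apx}\mathbb E_{\mathcal D_{1\otimes1}}(h^\star_{i,k}-h_i^\star)^2.$$

**(A6) Hypothesis classes.** For each $k$, the classes $\mathcal F_{i,k},\mathcal G_{i,k}$ consist of $\mathbb R^k$-valued maps bounded by $B$. The class $\Phi_{i,k}=\{\langle f,g\rangle:f\in\mathcal F_{i,k},\,g\in\mathcal G_{i,k}\}$ contains $h^\star_{i,k}$. The logarithms of the sup-norm covering numbers of $\mathcal F_{i,k}$ and $\mathcal G_{i,k}$ at radius $u$ sum to at most $\mathscr M_i(k,u)$, which is nondecreasing in $k$ and nonincreasing in $u$.

We write $\mathrm{tail}_{i,1}(k)=\sum_{j>k}\lambda_{i,j}$ and $\mathrm{tail}_{i,2}(k)=\sum_{j>k}\lambda_{i,j}^2$.

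### 3.2 The Algorithm and Its Guarantee

ERM-DS takes a dimension $p$, cutoff ranks $r_i$, and thresholds $\tau_i>0$. The last two are called $r_{i,\rm cut}$ and $\sigma_{i,\rm cut}$ in [1]. It draws four independent i.i.d. samples of sizes $n_1,\dots,n_4$. As in [1], its regularization parameters are $\mu=B^2/n_1$ and $\nu_i=r_i^4$. At frequency $i$, with labels $(\mathbf M\mathbf z)_i$, it runs four steps.

1. **Overparameterized training.** Let $\tilde h=\langle\tilde f,\tilde g\rangle$ minimize the mean squared loss over $\Phi_{i,p}$ on $n_1$ examples from $\mathcal D_{\rm train}$.

2. **Covariance estimation.** On $n_2$ examples from $\mathcal D_{1\otimes1}$, form the empirical means $\hat\Sigma_f,\hat\Sigma_g$ of $\tilde f\tilde f^\top,\tilde g\tilde g^\top$. Put $X=\hat\Sigma_f+\mu I$ and $Y=\hat\Sigma_g+\mu I$.

3. **Dimension reduction.** Put $W=X^{1/2}(X^{1/2}YX^{1/2})^{-1/2}X^{1/2}$, so that $WYW=X$. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $W^{1/2}YW^{1/2}$, continued by zeros. Select
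$$s=\max\{j\in[r_i]:\ \hat\lambda_j\ge\tau_i,\ \ \hat\lambda_{j+1}\le(1-1/r_i)\hat\lambda_j\}. \tag{3}$$
With $P_s$ the projection onto the top $s$ eigenvectors, put $Q=W^{-1/2}P_sW^{1/2}$ and $h_{\rm red}=\tilde f^\top Q\tilde g$.

4. **Distillation.** Let $\hat h_i$ minimize $\hat L_3+\nu_i\hat L_4$ over $\Phi_{i,s}$. Here $\hat L_3$ is the mean squared loss on $n_3$ examples from $\mathcal D_{\rm train}$, and $\hat L_4$ is the mean squared loss on $n_4$ examples from $\mathcal D_{1\otimes1}$ labeled by $h_{\rm red}$.

The output is $\hat{\underline h}=\mathbf M^{-1}(\hat h_1,\dots,\hat h_K)^\top$. Fix $\delta\in(0,1)$ and put $t=\log(8K/\delta)$. We require, for all $i$,
$$n_1\ge p,\qquad n_2\ge6n_1^2t,\qquad n_3\ge\frac{B^4(\mathscr M_i(r_i,B/n_4)+t)}{\tau_i^2},\qquad n_4\ge r_i^4n_1n_3. \tag{4}$$

**Theorem 1 (Excess risk bound for ERM-DS).** *Assume (A1)–(A6). There is a constant $2\le c_\star\lesssim_\star1$ with the following property. Let $\epsilon>0$, $q\in\{4,5\}$, $r_i\ge\max\{c_\star,8C/\lambda_{i,1}\}$ and $p\ge\max_ir_i^8$. Set*
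$$\epsilon_i=\max\big\{2Cr_i^{-\gamma_i},\ \min\{\epsilon/\sqrt K,\,2C\}\big\},\qquad \tau_i=\epsilon_i\,r_i^{\,q-6}.$$
*Suppose that the sample sizes satisfy (4) and*
$$n_1\ge B^4\big(\mathscr M_i(p,B/n_1)+t\big)\,r_i^{\,q}/\tau_i^2\qquad\text{for all }i. \tag{5}$$
*Then, with probability at least $1-\delta$, the set in (3) is nonempty at every frequency and*
$$\mathcal R(\hat{\underline h};\mathcal D_{\rm test})\lesssim_\star\epsilon^2+C^2\sum_{i=1}^K(1+\gamma_i^{-2})\,r_i^{-2\gamma_i}.$$
*For $q=5$, the factor $1+\gamma_i^{-2}$ can be omitted.*

The proof is in Appendices A and B.

**Relation to the original statement.** The case $q=4$, $p=\max_ir_i^8$ gives Theorem 6 of [1], the detailed form of its Theorem 5. Condition 8 of [1] implies (4) and (5) when its free constant is at least 3 and covering numbers are measured by the monotone bounds in (A6). Indeed, it uses covering numbers in place of their logarithms, at smaller radii, and it requires $n_2$ of order at least $n_1^9$. Our conditions can be met whenever $\mathscr M_i(k,u)=o(1/u)$ as $u\to0$.

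We have corrected two misprints in that Theorem 6.

- Its left side shows $\mathcal D_{\rm train}$. Its proof concerns $\mathcal D_{\rm test}$; see [1, Eq. (33)].
- It bounds $p$ by a power of $\min_ir_i$. Its proof needs $p$ to exceed a power of every $r_i$; see [1, Lemma D.17].

The second correction is necessary. Take $K=2$ and $\mathcal D_{\rm test}=\mathcal D_{1\otimes1}$, with a first component of rank one and a second of infinite rank. Fix $r_1$, and let $r_2,\gamma_1\to\infty$ and $\epsilon\to0$. The bound tends to zero, but an output of rank at most $p$ has risk at least $\mathrm{tail}_{2,2}(p)$. So $p$ cannot stay bounded.

## 4 Extensions, Conclusion and Limitation

**Extension to single-stage ERM.** Lemma 1 applies to any predictor, however it was trained. Suppose that each component of $\underline h$ has bounded $\mathbb R^r$-valued embeddings, and that its $r$-th singular value on $\mathcal D_{1\otimes1}$ is at least $\lambda_{i,r}/\sqrt\alpha>0$. This is the conditioning hypothesis of [1, Theorem 4]. Summing Lemma 1 over frequencies gives
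$$\mathcal R(\underline h;\mathcal D_{\rm test})\lesssim_\star\mathcal R(\underline h;\mathcal D_{\rm train})+\frac{\alpha\,\mathcal R(\underline h;\mathcal D_{\rm train})^2}{\min_i\lambda_{i,r}^2}.$$
The corresponding terms in that theorem carry factors $r^4$ and $r^6$.

**Conclusion.** A finite-rank predictor extrapolates when its training error is small relative to its own least singular value on $\mathcal D_{1\otimes1}$. ERM-DS produces such a predictor, and this can be checked without comparing learned and true embeddings.

**Limitation.** As in [1], the analysis assumes exact empirical minimization, unlabeled samples from $\mathcal D_{1\otimes1}$, and two groups of features. We do not claim that the rate or the sample sizes are optimal.

## References

[1] A. Wang, Y. Qiu, M. Bai, Z. Jin, G. Zhou, and Q. Zhao. Generalized tensor decomposition for understanding multi-output regression under combinatorial shifts. *NeurIPS*, 2024.

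[2] M. Simchowitz, A. Gupta, and K. Zhang. Tackling combinatorial distribution shift: A matrix completion perspective. *COLT*, PMLR 195:3356–3468, 2023.

[3] T. Cai, T. T. Cai, and A. Zhang. Structured matrix completion with applications to genomic data integration. *Journal of the American Statistical Association*, 111, 2016.

[4] K. Hamm and L. Huang. Perturbations of CUR decompositions. arXiv:1908.08101, 2019.

[5] A. Netanyahu, A. Gupta, M. Simchowitz, K. Zhang, and P. Agrawal. Learning to extrapolate: A transductive approach. *ICLR*, 2023.

[6] D. Shah, D. Song, Z. Xu, and Y. Yang. Sample efficient reinforcement learning via low-rank matrix estimation. *NeurIPS*, 2020.

[7] W. Jung et al. Bilinear flow policy: Distributional extrapolation for goal-conditioned visuomotor imitation. arXiv:2610.05765, 2026.

[8] R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proceedings of the AMS*, 17:413–415, 1966.

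[9] M. Sh. Birman and M. Solomyak. Double operator integrals in a Hilbert space. *Integral Equations and Operator Theory*, 47:131–168, 2003.

[10] F. Andersson, M. Carlsson, and K.-M. Perfekt. Operator-Lipschitz estimates for the singular value functional calculus. arXiv:1503.05023, 2015.

[11] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## A Error Identity and Spectral Lemmas

This appendix proves the three deterministic lemmas. Appendix B applies them to the steps of ERM-DS.

**Additional notations.** We fix a frequency and drop its index. Write $\|\cdot\|_{11}$ for the norm of $L^2(\mathcal D_{1\otimes1})$. Put $\mathcal R_{\rm train}(h)=\mathbb E_{\mathcal D_{\rm train}}(h-h^\star)^2$, and define $\mathcal R_{\rm test}$ likewise.

Bounded embeddings $f,g$ define operators
$$F_av=\langle f(\cdot),v\rangle\in L^2(\mathcal D_{\mathcal X,a}),\qquad G_bv=\langle g(\cdot),v\rangle\in L^2(\mathcal D_{\mathcal Y,b}).$$
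Then $H_{ab}=F_aG_b^\top$ is the integral operator with kernel $h=\langle f,g\rangle$. Stars, tildes and hats carry over from functions to operators. The Hilbert–Schmidt norm of an integral operator is the $L^2$ norm of its kernel.

By (A4), $F_1^{\star\top}F_1^\star=G_1^{\star\top}G_1^\star=\Sigma^\star$. Hence (2) and (A5) give
$$\sigma_j(H_{11}^\star)=\lambda_j,\qquad [H_{11}^\star]_k\text{ has kernel }h_k^\star,\qquad \mathcal R_{\rm train}(h_k^\star)\le\kappa_{\rm apx}\mathrm{tail}_2(k). \tag{6}$$

### A.1 The Error on the Unseen Block

**Lemma 1.** *Let $h=\langle f,g\rangle$ with $f,g$ bounded and $\mathbb R^s$-valued. If $\sigma:=\sigma_s(H_{11})>0$, then*
$$\mathcal R_{\rm test}(h)\lesssim_\star\mathcal R_{\rm train}(h)+\mathcal R_{\rm train}(h)^2/\sigma^2.$$

*Proof.* By (A3), the map $F_1^\star v\mapsto F_2^\star v$ is well defined and has norm at most $\sqrt{\kappa_{\rm cov}}$. Extend it by continuity, and by zero on the orthogonal complement of its domain, to an operator $L$. Define $R$ in the same way from $G_1^\star v\mapsto G_2^\star v$. Then $H_{2b}^\star=LH_{1b}^\star$ and $H_{a2}^\star=H_{a1}^\star R^\top$.

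Put $E_{ab}=H_{ab}-H_{ab}^\star$, $\Delta_f=F_2-LF_1$ and $\Delta_g=G_2-RG_1$. On expanding the following products, the ground truth cancels:
$$\Delta_fG_1^\top=E_{21}-LE_{11},\qquad F_1\Delta_g^\top=E_{12}-E_{11}R^\top,$$
$$\Delta_f\Delta_g^\top=E_{22}-LE_{12}-E_{21}R^\top+LE_{11}R^\top.$$

Since $H_{11}=F_1G_1^\top$ has rank $s$, the map $F_1$ is injective and $G_1^\top$ is onto $\mathbb R^s$. Cancelling them in $H_{11}H_{11}^\dagger H_{11}=H_{11}$ gives $G_1^\top H_{11}^\dagger F_1=I_s$. Inserting this between $\Delta_f$ and $\Delta_g^\top$ yields
$$E_{22}=LE_{12}+E_{21}R^\top-LE_{11}R^\top+(E_{21}-LE_{11})\,H_{11}^\dagger\,(E_{12}-E_{11}R^\top). \tag{7}$$

Let $\rho^2=\kappa_{\rm trn}\mathcal R_{\rm train}(h)$. By (A2), $\|E_{ab}\|_{\rm F}\le\rho$ for $(a,b)\ne(2,2)$. Since $\|H_{11}^\dagger\|_{\rm op}=1/\sigma$, identity (7) gives
$$\|E_{22}\|_{\rm F}\le3\kappa_{\rm cov}\rho+4\kappa_{\rm cov}\rho^2/\sigma.$$
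Finally, $\mathcal R_{\rm test}(h)\le\kappa_{\rm tst}\sum_{a,b}\|E_{ab}\|_{\rm F}^2$ by (A2). ∎

### A.2 Stability of Truncation

**Lemma 2.** *Let $S,T$ be Hilbert–Schmidt operators between the same spaces, and let $r\ge1$. Suppose that $\sigma:=\sigma_s(S)>0$, $\sigma_{s+1}(S)\le(1-1/r)\sigma$, and $\|S-T\|_{\rm F}\le\sigma/(4r)$. Then*
$$\|[S]_s-[T]_s\|_{\rm F}\le2r\|S-T\|_{\rm F}.$$

*Proof.* Put $\ell=(1-\frac1{4r})\sigma$. By Weyl's inequality, the first $s$ singular values of each operator are at least $\ell$. The others are at most $(1-\frac3{4r})\sigma\le(1-\frac1{2r})\ell$.

Consider the self-adjoint dilation $\mathcal S=\begin{pmatrix}0&S\\S^\top&0\end{pmatrix}$, and define $\mathcal T$ likewise. Each singular triple $(\sigma_j,u_j,v_j)$ of $S$ gives eigenvectors $(u_j,\pm v_j)$ of $\mathcal S$ with eigenvalues $\pm\sigma_j$. All other eigenvalues are zero. So, for $\varphi(\alpha)=\alpha\mathbf 1\{|\alpha|\ge\ell\}$, the operators $\varphi(\mathcal S)$ and $\varphi(\mathcal T)$ are the dilations of $[S]_s$ and $[T]_s$.

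Let $\mathcal Sw=\alpha w$ and $\mathcal Tw'=\alpha'w'$ for unit vectors $w,w'$. We claim that $|\varphi(\alpha)-\varphi(\alpha')|\le2r|\alpha-\alpha'|$. This is clear unless exactly one of $|\alpha|,|\alpha'|$ is at least $\ell$, say $|\alpha|$. In that case $|\alpha-\alpha'|\ge|\alpha|/(2r)$, which proves the claim. Therefore
$$|\langle w,(\varphi(\mathcal S)-\varphi(\mathcal T))w'\rangle|=|\varphi(\alpha)-\varphi(\alpha')|\,|\langle w,w'\rangle|\le2r\,|\langle w,(\mathcal S-\mathcal T)w'\rangle|.$$
Square and sum over orthonormal eigenbases of $\mathcal S$ and $\mathcal T$. Dilation multiplies both Hilbert–Schmidt norms by $\sqrt2$, so the lemma follows. ∎

### A.3 Dimension Reduction as an Exact Truncation

**Lemma 3.** *Let $n_1\ge p$. Suppose that $\hat\Sigma_f$ and $\hat\Sigma_g$ are within $\mu$, in operator norm, of $\tilde F_1^\top\tilde F_1$ and $\tilde G_1^\top\tilde G_1$ respectively. Then there is an operator $S:L^2(\mathcal D_{\mathcal Y,1})\oplus\mathbb R^p\to L^2(\mathcal D_{\mathcal X,1})\oplus\mathbb R^p$ with singular values $\hat\lambda_j$ such that*
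$$\|S-H_{11}^\star\oplus0\|_{\rm F}^2\le\|\tilde h-h^\star\|_{11}^2+8B^4/n_1.$$
*If (3) selects a rank $s$, then the upper-left block of $[S]_s$ has kernel $h_{\rm red}$, and $|h_{\rm red}|\le\sqrt{2n_1}\,B^2$ everywhere.*

*Proof.* By hypothesis, $0\preceq X-\tilde F_1^\top\tilde F_1\preceq2\mu I$. Let $N_f$ be the square root of this difference, and put $\bar Fv=(\tilde F_1v,N_fv)$. Then $\bar F^\top\bar F=X$. Define $N_g$ and $\bar G$ likewise, so that $\bar G^\top\bar G=Y$. Set
$$S=\bar F\bar G^\top=\begin{pmatrix}\tilde H_{11}&\tilde F_1N_g\\N_f\tilde G_1^\top&N_fN_g\end{pmatrix}.$$
Since $\|\tilde F_1\|_{\rm F},\|\tilde G_1\|_{\rm F}\le B$, the three added blocks have total squared norm at most $4\mu B^2+4p\mu^2\le8B^4/n_1$. This proves the inequality.

We also have $S=(\bar FW^{-1/2})(\bar GW^{1/2})^\top$. Because $WYW=X$, both $\bar FW^{-1/2}$ and $\bar GW^{1/2}$ have Gram matrix $W^{1/2}YW^{1/2}$. By (2), $\sigma_j(S)=\hat\lambda_j$ and $[S]_s=\bar FQ\bar G^\top$. The upper-left block of the latter is $\tilde F_1Q\tilde G_1^\top$, whose kernel is $h_{\rm red}$.

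Finally, $\mu I\preceq X,Y\preceq(n_1+1)\mu I$. An eigenpair $(\omega,w)$ of $W$ satisfies $\omega^2=w^\top Xw/w^\top Yw$, so $\|W^{\pm1}\|_{\rm op}\le\sqrt{n_1+1}$. Hence $\|Q\|_{\rm op}\le\sqrt{n_1+1}\le\sqrt{2n_1}$. ∎

## B Excess Risk Bounds for ERM-DS

We first prove a bound for general thresholds and then specialize it.

**Theorem 2.** *Assume (A1)–(A6) and (4). Define*
$$\theta_i=\max\{\tau_i,\lambda_{i,r_i}\},\qquad \eta_i^2=\mathrm{tail}_{i,2}(p)+B^4(\mathscr M_i(p,B/n_1)+t)/n_1.$$
*There is a constant $2\le c_\star\lesssim_\star1$ with the following property. Suppose that, for all $i$,*
$$r_i\ge c_\star,\qquad 4\theta_i\le\lambda_{i,1},\qquad c_\star\mathrm{tail}_{i,2}(r_i)\le r_i^4\tau_i^2,\qquad c_\star r_i^2\eta_i^2\le\tau_i^2. \tag{8}$$
*Then, with probability at least $1-\delta$, the set in (3) is nonempty at every frequency and $\mathcal R(\hat{\underline h};\mathcal D_{\rm test})\lesssim_\star\sum_i\Gamma_i^2$, where*
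$$\Gamma_i=r_i\theta_i+\min\Big\{\mathrm{tail}_{i,1}(r_i),\ \frac{\mathrm{tail}_{i,2}(r_i)}{\tau_i}\Big\}+\frac{r_i^6\eta_i^2}{\tau_i}.$$

The only probabilistic input is the following standard lemma, proved in Appendix B.3.

**Lemma 4.** *(a) Take $n$ i.i.d. examples $(x,y,z)$ with $|z|\le U$, where $U\ge B^2$. Let $\phi=\mathbb E[z\mid x,y]$. Put $\mathcal E(h)=\mathbb E(h-\phi)^2$, and let $\hat{\mathcal E}(h)$ be the empirical mean of $(h-z)^2-(\phi-z)^2$. With probability at least $1-2e^{-t}$, every $h\in\Phi_k$ satisfies*
$$|\hat{\mathcal E}(h)-\mathcal E(h)|\le\tfrac12\mathcal E(h)+40U^2(\mathscr M(k,B/n)+t)/n.$$

*(b) If $n_2\ge6n_1^2t$, then, given the first sample, the covariance hypothesis of Lemma 3 holds with probability at least $1-2e^{-t}$.*

We use part (a) through one observation. If $|\hat J-J|\le J/2+\xi$ on a class and $\hat h$ minimizes $\hat J$ there, then every $h$ in the class satisfies
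$$J(\hat h)\le2\hat J(\hat h)+2\xi\le2\hat J(h)+2\xi\le3J(h)+4\xi. \tag{9}$$

### B.1 Proof of Theorem 2

Fix a frequency. We invoke Lemma 4 four times, so the failure probability is at most $8e^{-t}=\delta/K$. By (1) and a union bound, it suffices to show that $\mathcal R_{\rm test}(\hat h)\lesssim_\star\Gamma^2$ on these four events. No hidden constant below depends on $c_\star$.

**Analysis of Steps 1 and 2.** Apply Lemma 4(a) with $U=B^2$, and compare $\tilde h$ with $h_p^\star$ in (9). By (6), $\mathcal R_{\rm train}(\tilde h)\lesssim_\star\eta^2$.

By Lemma 4(b), the operator $S$ of Lemma 3 exists. Put $d=\|S-H_{11}^\star\oplus0\|_{\rm F}$. Lemma 3 and (A2) give $d^2\lesssim_\star\eta^2$. For $c_\star$ large enough, (8) and Weyl's inequality then give
$$|\hat\lambda_j-\lambda_j|\le d\le\tau/(4r)\qquad\text{for all }j. \tag{10}$$

**Analysis of Step 3.** Provisionally put $s=0$ if the set in (3) is empty. We claim that
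$$\hat\lambda_{s+1}\le e\max\{\tau,\hat\lambda_r\}.$$
This is clear if $s=r$. Otherwise, let $m$ be the first index in $\{s+1,\dots,r\}$ with $\hat\lambda_m\le\max\{\tau,\hat\lambda_r\}$. Every $j$ with $s<j<m$ passes the threshold test in (3), so it fails the gap test. Hence $\hat\lambda_m\ge(1-1/r)^{r-1}\hat\lambda_{s+1}\ge\hat\lambda_{s+1}/e$, as claimed.

By (10), $d\le\theta/4$ and $\lambda_{s+1}\le e(\theta+d)+d<4\theta\le\lambda_1$. This forces $s\ge1$, so the set in (3) is nonempty and $\hat\lambda_s\ge\tau$. Now apply Lemma 2 to $S$ and $H_{11}^\star\oplus0$, and take upper-left blocks. Altogether,
$$\lambda_{s+1}\le4\theta,\qquad \lambda_s\ge\tfrac34\tau,\qquad \|h_{\rm red}-h_s^\star\|_{11}\le2rd. \tag{11}$$

**Analysis of Step 4.** Condition on the first two samples, which fixes $s$ and $h_{\rm red}$. Define
$$J(h)=\mathcal R_{\rm train}(h)+r^4\|h-h_{\rm red}\|_{11}^2.$$
Apply Lemma 4(a) on $\Phi_s$ to the third sample with $U=B^2$, and to the fourth with $U=\sqrt{2n_1}B^2$. Both entropies are at most $\mathscr M(r,B/n_4)$. By (4), the two additive errors are at most $40\tau^2$ and $80\tau^2/r^4$.

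Thus the distillation objective, shifted by a constant, is within $J/2+120\tau^2$ of $J$. Comparing $\hat h$ with $h_s^\star$ in (9), and using (6) and (11), gives
$$J(\hat h)\le\Lambda:=3\kappa_{\rm apx}\mathrm{tail}_2(s)+12r^6d^2+480\tau^2.$$
Since $\mathrm{tail}_2(s)\le r\lambda_{s+1}^2+\mathrm{tail}_2(r)$, we have
$$\Lambda\lesssim_\star r\beta^2+\mathrm{tail}_2(r)+r^6\eta^2,\qquad\text{where }\ \beta:=\max\{\tau,\lambda_{s+1}\}\le\min\{4\theta,\tfrac43\lambda_s\}. \tag{12}$$

**Conditioning of the output.** By (8), (11) and (12),
$$\frac{\Lambda}{r^4\lambda_s^2}\lesssim_\star\frac1{r^3}+\frac{\mathrm{tail}_2(r)}{r^4\tau^2}+\frac{r^2\eta^2}{\tau^2}\le\frac3{c_\star}.$$
Choose $c_\star$ so that the left side is at most $1/16$. Then
$$\|\hat h-h_s^\star\|_{11}\le\sqrt\Lambda/r^2+2rd\le2\sqrt\Lambda/r^2\le\lambda_s/2.$$
Weyl's inequality gives $\sigma_s(\hat H_{11})\ge\lambda_s/2$.

**Extrapolation.** We have $\mathrm{tail}_2(r)\le\lambda_{s+1}\mathrm{tail}_1(r)\le\beta\,\mathrm{tail}_1(r)$ and $\tau\le\beta\le4\theta$. So each of the three terms bounding $\Lambda$ in (12) is at most $4\beta$ times the corresponding term of $\Gamma$. Hence $\mathcal R_{\rm train}(\hat h)\le\Lambda\lesssim_\star\beta\Gamma$. Since $\beta\le4\Gamma$ and $\beta\le\frac43\lambda_s$, Lemma 1 yields
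$$\mathcal R_{\rm test}(\hat h)\lesssim_\star\beta\Gamma+(\beta\Gamma/\lambda_s)^2\lesssim_\star\Gamma^2.\qquad∎$$

### B.2 Proof of Theorem 1

Fix $i$, and drop the index except on $\epsilon_i$. Comparing sums with integrals in (A4) gives
$$\mathrm{tail}_1(k)\le Ck^{-\gamma}/\gamma,\qquad \mathrm{tail}_2(k)\le C^2k^{-1-2\gamma}.$$
The first condition in (8) is assumed. We check the other three in order.

- We have $r\theta\le\epsilon_i\le2C$. Hence $4\theta\le8C/r\le\lambda_1$.
- We have $\mathrm{tail}_2(r)\le\epsilon_i^2/r\le r^4\tau^2/c_\star$.
- Since $p\ge r^8$, we have $\mathrm{tail}_2(p)\le\epsilon_i^2r^{-8}\le\tau^2r^{-q}$. With (5), this gives $\eta^2\le2\tau^2r^{-q}\le\tau^2/(c_\star r^2)$.

The last item also gives $r^6\eta^2/\tau\le2\epsilon_i$. So Theorem 2 applies with
$$\Gamma\le3\epsilon_i+Cr^{-\gamma}/\gamma.$$
If $q=5$, then $\mathrm{tail}_2(r)/\tau\le\epsilon_i$, so $\Gamma\le4\epsilon_i$. Both claims now follow from $\sum_i\epsilon_i^2\le\epsilon^2+4C^2\sum_ir_i^{-2\gamma_i}$. ∎

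**Remark.** Theorem 2 also covers the thresholds in Condition 7 of [1], with the constant there set to $c_\star$. That condition implies $\theta_i=\tau_i$, the first three inequalities of (8), and $\mathrm{tail}_{i,2}(p)\le\tau_i^2/r_i^5$. Under (4) and (5) with $q=5$, we obtain
$$\mathcal R(\hat{\underline h};\mathcal D_{\rm test})\lesssim_\star\sum_i\Big(r_i^2\tau_i^2+\min\big\{\mathrm{tail}_{i,1}(r_i)^2,\ \mathrm{tail}_{i,2}(r_i)^2/\tau_i^2\big\}\Big).$$
This is the intermediate bound of [1, Theorem 9], with a minimum in place of a sum. Condition 8 of [1] prints the exponent $q=4$, but Step 4 of the proof of that bound uses $q=6$. We claim this intermediate bound only for $q\ge5$. Theorem 1 itself holds with the printed exponent.

### B.3 Proof of Lemma 4

We use two inequalities from [11, Theorems 2.10 and 6.2].

- *Bernstein.* Take $n$ i.i.d. copies of $Z$, with $|Z-\mathbb EZ|\le b$ and $\operatorname{Var}Z\le v$. With probability at least $1-2e^{-u}$, their mean is within $\sqrt{2vu/n}+bu/(3n)$ of $\mathbb EZ$.
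- *Bounded differences.* Suppose that a function $\xi$ of $n$ independent variables changes by at most $b$ when one variable changes. Then $\xi\le\mathbb E\xi+b\sqrt{nt/2}$ with probability at least $1-e^{-t}$.

(a) Fix $h$ with $|h|\le B^2$, and let
$$Z=(h-z)^2-(\phi-z)^2=(h-\phi)(h+\phi-2z).$$
Then $\mathbb EZ=\mathcal E(h)$, $|Z|\le4U^2$ and $\mathbb EZ^2\le16U^2\mathcal E(h)$. By Bernstein's inequality, with probability at least $1-2e^{-u}$,
$$|\hat{\mathcal E}(h)-\mathcal E(h)|\le\sqrt{32U^2\mathcal E(h)u/n}+8U^2u/(3n)\le\tfrac12\mathcal E(h)+19U^2u/n.$$

Take $(B/n)$-nets of $\mathcal F_k$ and $\mathcal G_k$, and project their values onto the ball of radius $B$. Their inner products form a $(2B^2/n)$-net of $\Phi_k$ with at most $e^{\mathscr M(k,B/n)}$ elements. Take a union bound over this net, with $u=\mathscr M(k,B/n)+t\ge1$.

Passing from $h$ to its net point changes $Z$ by at most $8U^2/n$. It therefore changes each of $\mathcal E$ and $\hat{\mathcal E}$ by at most that amount. This adds at most $20U^2/n$ to the bound, which proves (a).

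(b) Let $\xi=\|\hat\Sigma_f-\tilde F_1^\top\tilde F_1\|_{\rm F}$. The summands $\tilde f\tilde f^\top$ are independent, have mean $\tilde F_1^\top\tilde F_1$, and have Hilbert–Schmidt norm at most $B^2$. Hence $\mathbb E\xi^2\le B^4/n_2$, and changing one example changes $\xi$ by at most $2B^2/n_2$. Since $t\ge1$, with probability at least $1-e^{-t}$,
$$\xi\le B^2(1+\sqrt{2t})/\sqrt{n_2}\le B^2\sqrt{6t/n_2}\le\mu.$$
The same argument applies to $\tilde g$. ∎
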